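# Learning from Berrut-Coded Data: Statistical Limits of Straggler Resistance by Linear Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berrut Approximated Coded Computing (BACC) trains a model on linear combinations of $K$ mini-batches, so that every sample can affect the gradients even when fewer than $K$ worker nodes respond. We determine how much can be learned from such combinations. We consider any data-independent linear code, a fixed set of responding workers, and the worst case over distributions of i.i.d. samples with binary labels. (1) For the worst bounded gradient, the minimax error equals that of the raw mini-batches that can be solved for. Hence, with $K$ workers, dropping the stragglers' data is optimal. (2) For gradients of bounded Fourier norm, the worst-case error has order $B^{-1/(2w)}$, where $B$ is the mini-batch size and $w$ is an arithmetic invariant of the $\{0,\pm1\}$-vectors spanned by the responding workers. The coded data identify every distribution if and only if $w$ is finite. (3) For BACC with $K$ workers and $K$ a power of two, a single straggler makes $w$ infinite. There is then a pair of classification problems such that no training algorithm beats coin tossing on both, at any sample size. With bounded features and Lipschitz gradients, accuracy $\varepsilon$ then takes $\exp(\Theta(1/\varepsilon))$ samples, against $O(\varepsilon^{-2})$ without coding.

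## I. Introduction

When a training set is spread over several servers, a slow server forces a choice between waiting for it and training without its data. Coding is meant to remove this choice. Gradient codes [1] do so by giving each worker node several mini-batches. Lagrange codes [2] give each worker one linear combination of the mini-batches, but require a polynomial gradient and a number of responses that grows with its degree.

Jahani-Nezhad and Maddah-Ali [3] introduced *Berrut Approximated Coded Computing (BACC)*, which also sends one combination to each worker but decodes approximately, for general functions and from any number of responses. They compare it with an uncoded scheme that has one mini-batch per worker, and attribute the lower final accuracy of that scheme to the data it never uses. This suggests that mixing can preserve the statistical value of $K$ mini-batches when fewer than $K$ workers respond.

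Later work has improved the approximation of a smooth function on a given batch. Smoothing splines give squared error $O(s^3/N^3)$ with $N$ workers and $s$ stragglers [4], [5]. Random stragglers are treated in [6], and other interpolants and nodes in [7], [8]. These bounds concern many workers and a fixed batch, and do not address what can be learned from the coded data. For least squares, data encoding is analyzed in [9], and lower bounds for randomly sketched data appear in [10]. For mixup, [11] gives examples in which minimizing the mixed loss fails.

The underlying question is classical: do linear forms in i.i.d. variables determine their common law? A sum need not do so [12, Sec. XV.2], [13, Sec. 4]. The positive results that we know restrict the distribution, by requiring a characteristic function without zeros [14]–[16] or other analytic conditions [17]. We know of no necessary and sufficient condition on the coefficients. Three questions therefore remain:

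1. How many raw mini-batches are the surviving coded mini-batches worth?
2. Which linear codes allow every distribution to be learned, and at what rate?
3. Where does BACC stand?

In this paper, we answer the first two questions for every data-independent linear code with a fixed set of responding workers. The answers are worst-case over the distribution, and the lower bounds apply to every decoder and training algorithm. For bounded gradients, only the mini-batches that can be solved for exactly have any worst-case value (Theorem 1). Identifiability, and the exact exponent for gradients of bounded Fourier norm, are decided by a greatest common divisor attached to the code (Theorem 2). The same invariant decides whether polynomially many samples suffice for bounded features and Lipschitz gradients (Theorem 3).

For the third question, we show that BACC with $K$ workers and at least one straggler is worth at most one mini-batch in the sense of Theorem 1. It is not identifiable when $K$ is a power of two, or when $K$ is an odd prime and the middle worker straggles (Theorem 4). As long as no worker holds a raw mini-batch, linear decoders remain biased for any number of workers (Theorem 5).

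Section II collects preliminaries and Section III defines the model. Section IV states the limits for general codes, and Section V applies them to BACC. The longer proofs are in the supplementary materials.

### A. Notation

As in [3], $[n]=\{0,\dots,n\}$, and boldface letters denote vectors and matrices. The unit vectors of $\mathbb R^K$ are $\mathbf e_0,\dots,\mathbf e_{K-1}$, where $K\ge2$. The first coordinate of $\mathbf x\in\mathbb R^d$ is $x^{(1)}$, and TV is total variation distance. A vector $\mathbf n\in\{-1,0,1\}^K$ is *ternary*. Its *weight* is $|\mathbf n|=\sum_k|n_k|$ and its *sum* is $\tau(\mathbf n)=\sum_k n_k$. Positive constants $c,C$ may depend on the code, the responding workers and $d$, but not on $B$.

## II. Preliminaries

**Lemma 1 (Two-Point Bound [18, Ch. 2]).** *Suppose that a parameter differs by $\Delta$ under two hypotheses whose observation laws are within total variation distance $t$. Then every estimator has root-mean-square error at least $\Delta(1-t)/2$ under one of them. Moreover,*
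$$\mathrm{TV}(Q^{\otimes B},Q'^{\otimes B})\le\min\Big\{B\,\mathrm{TV}(Q,Q'),\ \sqrt{B\chi^2(Q\|Q')/2}\Big\}.$$

**Lemma 2 (Hodges and Lehmann [19]).** *For $n\ge0$ i.i.d. signs with mean $\theta$, there is a prior on $\theta\in[-1,1]$ under which every estimator has mean squared error at least $(1+\sqrt n)^{-2}$.*

For $n=0$, the uniform prior on $\{\pm1\}$ serves.

**Definition 1 (Fejér Density [12]).** For $0<\delta<1$, let $p_\delta(x)=(1-\cos\delta x)/(\pi\delta x^2)$. Its characteristic function is $\hat p_\delta(t)=\max\{0,1-|t|/\delta\}$.

### A. An overview of training with BACC

The data set consists of $K$ mini-batches of size $B$, and there are $N+1$ worker nodes. Let
$$\alpha_k=\cos\vartheta_k,\quad \vartheta_k=\frac{(2k+1)\pi}{2K},\quad k\in[K-1],\qquad z_r=\cos\frac{r\pi}{N},\quad r\in[N].$$

1. Worker $r$ stores the combination of the mini-batches with coefficients
$$a_{r,k}=\frac{(-1)^k/(z_r-\alpha_k)}{\sum_j(-1)^j/(z_r-\alpha_j)},\tag{1}$$
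where $\mathbf a_r=\mathbf e_k$ if $z_r=\alpha_k$. Each coded label is a function of the $K$ original labels.
2. In each iteration, the workers compute gradients on their coded mini-batches.
3. The master node combines the results of the responding set $\mathcal F$ by Berrut interpolation and updates the model.

## III. The Learning Model

The $KB$ samples $(\mathbf x,y)\in\mathbb R^d\times\{\pm1\}$ are i.i.d. from an unknown law $P$. Taking one sample from each mini-batch gives a *tuple*, with feature matrix $\mathbf X\in\mathbb R^{K\times d}$, rows $\mathbf x_k$, and labels $\mathbf y\in\{\pm1\}^K$. There are $B$ independent tuples.

A *linear code* is any list of vectors $\mathbf a_0,\dots,\mathbf a_N\in\mathbb R^K$ fixed independently of the data. Worker $r$ stores $\mathbf a_r^T\mathbf X$ for each tuple. For a fixed responding set $\mathcal F$, let
$$V=\operatorname{span}\{\mathbf a_r:r\in\mathcal F\}\ne\{\mathbf 0\},\qquad \mathbf U=\boldsymbol\Pi\mathbf X,$$
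where $\boldsymbol\Pi$ is the orthogonal projection onto $V$. A *learner* is any randomized function of the $B$ copies of $(\mathbf U,\mathbf y)$.

**Remark 1.** Suppose that the master node does not use the raw features after encoding, as in [3]. Then every trained model is the output of a learner, whatever the decoder, optimizer or label code. Our lower bounds hold although all labels are revealed. Our upper bounds use only $\boldsymbol\Pi\mathbf Z$, where $\mathbf Z=[\mathbf X\ \mathbf y]$.

**Definition 2 (Minimax Error).** Let $f(\mathbf x,y)$ be a known real measurable function, such as one coordinate of the gradient at given model parameters. Define
$$R_B(f)=\inf_{\hat g}\ \sup_P\ \big(\mathbb E(\hat g-\mathbb E_Pf)^2\big)^{1/2},$$
where $\hat g$ ranges over real-valued learners. Let $R_B^{\rm Lip}$ be the supremum of this quantity over $1$-Lipschitz $f$ when the features are restricted to $[-1,1]^d$.

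**Definition 3 (Raw Rank and Ternary Index).** The *raw rank* $\rho$ is the size of $\mathcal S=\{k:\mathbf e_k\in V\}$. The *ternary index* $w$ is the least $j$ such that
$$\gcd\{\tau(\mathbf n):\ \mathbf n\in V\text{ ternary},\ |\mathbf n|\le j\}=1.$$
If there is no such $j$, then $w=\infty$.

**Remark 2.** We have $w=1$ exactly when $\rho\ge1$. The value $2$ never occurs, since vectors of weight two have even sums. The line through $(1,1,-1)$ has $w=3$, whereas the line through $(1,1,1)$ has $w=\infty$. Every integer $j\ge3$ occurs: take the span of the indicator vectors of two disjoint sets of sizes $j-1$ and $j$.

For a law $\mu$ on $\mathbb R^d$ and a function $\eta:\mathbb R^d\to[-1,1]$, let $P_{\mu,\eta}$ be the law with $\mathbf x\sim\mu$ and $\Pr(y\mid\mathbf x)=(1+y\eta(\mathbf x))/2$. A classifier $h$ with values $\pm1$ then has test error $(1-\mathbb E_\mu[h\eta])/2$, and the Bayes error is $(1-\mathbb E_\mu|\eta|)/2$.

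## IV. Analytical Limits

We begin with the worst-case value of the coded mini-batches.

**Theorem 1.** *For every $V$ and $B\ge1$:*

*(a) The worst-case error for bounded gradients is*
$$\sup_{|f|\le1}R_B(f)=\frac1{1+\sqrt{\rho B}}.$$

*(b) Suppose $\rho=0$. For every feature law $\mu$ with a density and every $\varepsilon>0$, there is a function $\sigma:\mathbb R^d\to\{\pm1\}$ such that every learner has expected test error at least $1/2-\varepsilon$ on one of the noiseless problems $y=\sigma(\mathbf x)$ and $y=-\sigma(\mathbf x)$.*

*Proof.* A fine random labeling makes the labels outside $\mathcal S$ look like coin tosses. See Section VI-A. ∎

One raw sample distinguishes the two problems in (b).

**Corollary 1.** *With $K$ workers and $1\le s\le K-1$ stragglers, the uncoded scheme minimizes the error in Theorem 1(a) for every straggler set. Up to scaling and permuting the rows, it is the only invertible code that does so.*

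*Proof.* Always $\rho\le|\mathcal F|=K-s$, with equality for the uncoded scheme. If equality holds for every $\mathcal F$, each $V$ is a coordinate subspace. For an invertible code, the intersection of these subspaces over $\mathcal F\ni r$ is the line through $\mathbf a_r$. This line is therefore a coordinate axis. ∎

The labeling in Theorem 1 is irregular. With Gaussian features, mixing loses information about every weak, bounded, centered signal.

**Proposition 1.** *Let $\mu$ be standard Gaussian, and let $h$ be bounded with $\mathbb E_\mu h=0$ and $\mathbb E_\mu h^2>0$. Under $P_{\mu,\varepsilon h}$, the Fisher information about $\varepsilon$ at $0$ in $(\mathbf U,\mathbf y)$ is at most that of $\dim V$ raw samples. The inequality is strict unless $V$ is a coordinate subspace.*

*Proof.* The score is $\sum_ky_k\mathbb E[h(\mathbf x_k)\mid\mathbf U]$, and at $\varepsilon=0$ the labels are independent fair signs. The vector $\mathbf x_k$ is the $k$th row of $\mathbf U$ plus Gaussian noise of covariance $(1-\Pi_{kk})\mathbf I$, independent of $\mathbf U$. By Mehler's formula, the information is
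$$\sum_k\sum_{j\ge1}\Pi_{kk}^{\,j}\,\mathbb E_\mu h_j^2,$$
where $h_j$ is the Hermite component of degree $j$. Since $0\le\Pi_{kk}\le1$ and $\sum_k\Pi_{kk}=\dim V$, this is at most $\dim V\cdot\mathbb E_\mu h^2$. The function $h$ is not linear, so equality forces every $\Pi_{kk}\in\{0,1\}$. ∎

The next theorem is our main result. Let $\mathcal A$ be the class of real functions
$$f(\mathbf x,y)=\int e^{i\mathbf t\cdot(\mathbf x,y)}\,d\nu(\mathbf t),$$
where $\nu$ is a complex measure on $\mathbb R^{d+1}$ with $|\nu|(\mathbb R^{d+1})\le1$. It contains $f_0(\mathbf x,y)=y\sin x^{(1)}$, because $y=\sin(\pi y/2)$.

**Theorem 2.** *(a) If $w<\infty$, then for all $B\ge1$,*
$$cB^{-1/(2w)}\le R_B(f_0)\le\sup_{f\in\mathcal A}R_B(f)\le CB^{-1/(2w)}.$$

*(b) If $w=\infty$, let $q\ge2$ divide the sum of every ternary vector in $V$. There are $q$ distributions, each with Bayes error $1/2-1/\pi$, under which $(\mathbf U,\mathbf y)$ has exactly the same law. For every $B$, every learner has expected test error at least $1/2$ on one of them, and $R_B(f_0)\ge3/8$.*

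*Proof.* The labels follow a sinusoid of unknown phase, which reaches the learner only through the ternary vectors of $V$. See Section VI-B. ∎

Modulating a Fejér density is the device behind the classical counterexamples for sums [12], [13]. The principle that the lowest-order distinguishing statistic sets the rate is familiar from multi-reference alignment [20]. What is new here is the invariant $w$ and the matching bounds for every subspace.

**Corollary 2.** *The law of $\boldsymbol\Pi\mathbf X$ determines the common law of the i.i.d. rows of $\mathbf X$, among all laws on $\mathbb R^d$, if and only if $w<\infty$.*

*Proof.* See the end of Section VI-B. ∎

**Remark 3.** Since $w\ne2$, the sample complexity has a gap. Accuracy $\varepsilon$ for $f_0$ takes order $\varepsilon^{-2}$ samples if a raw mini-batch can be solved for, and at least order $\varepsilon^{-6}$ otherwise.

The hard distributions in Theorem 2 have heavy tails. The index $w$ remains decisive for bounded features. Call a vector $\mathbf a$ *regular* if $\sum_ka_k^j\ne0$ for all integers $j\ge1$ and its entries of largest modulus have the same sign.

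**Theorem 3.** *For $B\ge2$:*

*(a) If $w<\infty$, then $R_B^{\rm Lip}\le CB^{-1/(2w(d+2))}$.*

*(b) If $w=\infty$, then $R_B^{\rm Lip}\ge c/\ln B$.*

*(c) If $V$ contains a regular vector, then $R_B^{\rm Lip}\le C/\ln B$.*

*Proof.* See Section VI-C. ∎

## V. Application to BACC

It remains to compute $\rho$ and $w$ for the code (1).

**Theorem 4.** *Consider BACC with $1\le|\mathcal F|<K$.*

*(a) Every row $\mathbf a_r$ is regular.*

*(b) The raw rank is the number of $r\in\mathcal F$ with $z_r\in\{\alpha_0,\dots,\alpha_{K-1}\}$. If $N+1=K$, then $\rho\le1$, and $\rho=0$ for even $K$.*

*(c) In each of the following cases, every ternary vector in $V$ has an even sum, so that $w=\infty$:*

1. *$K$ is a power of two and $4\nmid N$;*
2. *$K$ is an odd prime, $N+1=K$, and worker $N/2$ straggles;*
3. *$|\mathcal F|\le K/3$ and $\rho=0$;*
4. *the points $z_r$ are replaced by any points outside a certain null set of $\mathbb R^{N+1}$.*

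*Proof.* Cases 1 and 2 use the cyclotomic fields that contain the Chebyshev points. See Section VI-D. ∎

**Corollary 3.** *Consider BACC with $K$ workers and $1\le s\le K-1$ stragglers.*

*(a) Its error in Theorem 1(a) is at least $1/(1+\sqrt B)$. The uncoded scheme attains $1/(1+\sqrt{(K-s)B})$.*

*(b) Suppose that $K$ is a power of two, or that $K$ is an odd prime and the middle worker straggles. Then Theorem 2(b) holds with $q=2$, and $R_B^{\rm Lip}=\Theta(1/\ln B)$. The uncoded scheme has $R_B^{\rm Lip}=O(B^{-1/2})$.*

*Proof.* Combine Theorems 1–4, and use a sample mean for the last claim. ∎

As an example, take three mini-batches and three workers, the size illustrated in [3]. If the middle worker straggles, then $V=(1,8,1)^\perp$. Every ternary vector with an odd sum is at distance at least $1/10$ from $V$ in the maximum norm. Let $x$ have density $p_{1/10}$, and let
$$\Pr(y\mid x)=\frac{1+y\sin x}{2}\qquad\text{or}\qquad\Pr(y\mid x)=\frac{1-y\sin x}{2}.$$
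These problems have opposite optimal classifiers, each with accuracy about 82%. By Lemma 4 below, the data held by the two responding workers have the same joint law in both.

**Remark 4.** Some condition on $K$ is needed in Theorem 4(c). For $K=N+1=15$, with only the middle worker straggling, the vector $\mathbf e_4-\mathbf e_8+\mathbf e_{10}+\mathbf e_{11}-\mathbf e_{13}$ lies in $V$, so $w\le5$. This follows from (S.7) below, using $\cos24^\circ+\cos96^\circ=\cos36^\circ$ and $\cos36^\circ-\cos72^\circ=1/2$. We have not classified all parameters for which $w=\infty$.

If at least $K$ workers respond, at once or over the course of training, their stored data jointly determine the raw features. However, each BACC worker computes on its own mini-batch only, and an obstruction remains.

**Theorem 5.** *Let $N\ge1$, and suppose that no $z_r$ equals an $\alpha_k$, as is the case for odd $N$. There are two distributions, differing by a flip of the label, under which $(\mathbf a_r^T\mathbf X,\mathbf y)$ has the same law for each single $r\in[N]$.*

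*Consequently, consider any fixed linear combination of the workers' batch averages of bounded per-sample outputs, even with no stragglers. As an estimate of $\mathbb E[y\sin x^{(1)}]$, it has absolute bias at least $1/2$ under one of the two distributions. As an estimate of $\mathbb E[y\operatorname{sgn}x^{(1)}]$, it has absolute bias at least $1/(46N)$ under one of them.*

*Proof.* See Section VI-E. ∎

**Remark 5.** The features in Theorem 5 have scale proportional to $N$, so the first bound is consistent with the derivative-dependent guarantee of [3]. The second bound is unaffected by rescaling the features.

**Remark 6.** The theorems above are worst-case statements, and the constants in Theorems 2 and 3 may deteriorate quickly with $K$. They do not contradict the image experiments in [3]. They show that an advantage of mixing over dropping data must come from special properties of the data or the model. In our setting, no change of nodes, linear encoder or decoder makes it a general guarantee.

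## References

[1] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

[2] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," *AISTATS*, 2019.

[3] T. Jahani-Nezhad and M. A. Maddah-Ali, "Berrut approximated coded computing: Straggler resistance beyond polynomial computing," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 45, no. 1, pp. 111–122; arXiv:2009.08327.

[4] P. Moradi, B. Tahmasebi, and M. A. Maddah-Ali, "Coded computing for resilient distributed computing: A learning-theoretic framework," *NeurIPS*, 2024.

[5] P. Moradi, B. Tahmasebi, and M. A. Maddah-Ali, "Learning-theoretic foundation for general coded computing: The straggler setting," arXiv:2608.28910.

[6] P. Moradi and M. A. Maddah-Ali, "General coded computing in a probabilistic straggler regime," arXiv:2502.00645.

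[7] R. Borah, J. Harshan, and V. Lalitha, "Basis-spline assisted coded computing: Strategies and error bounds," arXiv:2601.10616.

[8] R. Borah and J. Harshan, "Robust Berrut-approximated coded computing via discrete cosine transforms," arXiv:2607.22427.

[9] C. Karakus, Y. Sun, S. Diggavi, and W. Yin, "Straggler mitigation in distributed optimization through data encoding," *NeurIPS*, 2017.

[10] M. Pilanci and M. J. Wainwright, "Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares," *J. Mach. Learn. Res.*, vol. 17, 2016.

[11] M. Chidambaram, X. Wang, Y. Hu, C. Wu, and R. Ge, "Towards understanding the data dependency of mixup-style training," *ICLR*, 2022.

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[13] D. Belomestny, E. Morozova, and V. Panov, "Decompounding under general mixing distributions," arXiv:2405.05419.

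[14] C. R. Rao, "Characterization of probability laws by linear functions," *Sankhyā A*, vol. 33, 1971.

[15] A. Meister, "Optimal convergence rates for density estimation from grouped data," *Statist. Probab. Lett.*, vol. 77, 2007.

[16] C. Duval and J. Kappus, "Nonparametric adaptive estimation for grouped data," arXiv:1606.01117.

[17] D. Belomestny, "Constraints on distributions imposed by properties of linear forms," *ESAIM Probab. Stat.*, vol. 7, pp. 313–328, 2003.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] J. L. Hodges and E. L. Lehmann, "Some problems in minimax point estimation," *Ann. Math. Statist.*, vol. 21, 1950.

[20] A. S. Bandeira, J. Niles-Weed, and P. Rigollet, "Optimal rates of estimation for multi-reference alignment," arXiv:1702.08546.

## VI. Supplementary Materials

### A. Proof of Theorem 1

For $\sigma:\mathbb R^d\to\{\pm1\}$, let $Q_{\sigma,\eta}$ be the law of $(\mathbf U,\mathbf y)$ under $P_{\mu,\sigma\eta}$. Let $Q'_{\sigma,\eta}$ be its law after the labels $y_k$, $k\notin\mathcal S$, are replaced by independent fair signs.

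**Lemma 3.** *Let $\mu$ have a density and let $\varepsilon>0$. There is a random $\sigma$ such that $\mathbb E_\sigma\mathrm{TV}(Q_{\sigma,\eta},Q'_{\sigma,\eta})\le\varepsilon$ for every measurable $\eta:\mathbb R^d\to[-1,1]$.*

*Proof.* Let $\sigma$ take independent fair signs on the cubes of a grid of side $h$. For $k\in\mathcal S$, the row $\mathbf x_k$ is a function of $\mathbf U$. Hence
$$\Pr(\mathbf y\mid\mathbf U)=2^{-K}\prod_{k\in\mathcal S}\big(1+y_k(\sigma\eta)(\mathbf x_k)\big)\sum_{\mathcal T\subseteq\mathcal S^c}m_{\mathcal T}\prod_{k\in\mathcal T}y_k,$$
where $m_{\mathcal T}=\mathbb E[\prod_{k\in\mathcal T}(\sigma\eta)(\mathbf x_k)\mid\mathbf U]$. The law $Q'_{\sigma,\eta}$ keeps only the term $\mathcal T=\emptyset$, so
$$\mathrm{TV}(Q_{\sigma,\eta},Q'_{\sigma,\eta})\le\tfrac12\sum_{\mathcal T\ne\emptyset}\mathbb E|m_{\mathcal T}|.\tag{S.1}$$

Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $\mathbf U$. Then
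$$\mathbb E\,m_{\mathcal T}^2=\mathbb E\prod_{k\in\mathcal T}(\sigma\eta)(\mathbf x_k)\,(\sigma\eta)(\mathbf x'_k).$$
Fix $j\in\mathcal T$. The product averages to zero over $\sigma$ unless the cube of $\mathbf x_j$ contains another of these $2|\mathcal T|$ points. Thus $\mathbb E_\sigma\mathbb E\,m_{\mathcal T}^2$ is at most the probability that another point is within $h\sqrt d$ of $\mathbf x_j$. This bound does not involve $\eta$. As $h\to0$, it tends to the probability that another point equals $\mathbf x_j$.

That probability is zero. First, $\mathbf x_j\ne\mathbf x_k$ almost surely for $k\ne j$. Second, $\mathbf X$ has a density, so $(\mathbf I-\boldsymbol\Pi)\mathbf X$ has a conditional density on $(V^\perp)^d$ given $\mathbf U$. Since $\mathbf e_j\notin V$, taking the $j$th row maps this space onto $\mathbb R^d$. The conditional law of $\mathbf x_j$ therefore has no atoms, and $\mathbf x_j\ne\mathbf x'_k$ almost surely for every $k$. The lemma follows from (S.1) and the Cauchy–Schwarz inequality. ∎

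**Part (a).** Put $n=\rho B$. If $n=0$, the estimate $0$ has error at most $1$. Otherwise, sum $f$ over the $n$ recoverable samples and divide by $n+\sqrt n$. The mean squared error is
$$\frac{n\operatorname{Var}f+n(\mathbb Ef)^2}{(n+\sqrt n)^2}\le\frac1{(1+\sqrt n)^2}.$$

For the lower bound, fix any $\mu$ with a density. Take $\eta\equiv\theta$ with the prior of Lemma 2, and $f=y\sigma(\mathbf x)$, so that $\mathbb Ef=\theta$. Under $Q'^{\otimes B}_{\sigma,\theta}$, the $n$ signs $y_k\sigma(\mathbf x_k)$ with $k\in\mathcal S$ are sufficient for $\theta$, and they are i.i.d. with mean $\theta$. The Bayes risk is thus at least $(1+\sqrt n)^{-2}$.

By Lemma 3 and Fubini's theorem, some $\sigma$ makes the prior average of $\mathrm{TV}(Q_{\sigma,\theta},Q'_{\sigma,\theta})$ at most $\varepsilon$. Estimates may be clipped to $[-1,1]$, which bounds the loss by $4$. Hence $R_B(f)^2\ge(1+\sqrt n)^{-2}-4B\varepsilon$, and $\varepsilon$ is arbitrary.

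**Part (b).** When $\rho=0$, we have $Q'_{\sigma,1}=Q'_{\sigma,-1}$. Lemma 3, with $\varepsilon/B$ in place of $\varepsilon$, gives a $\sigma$ with $\mathrm{TV}(Q_{\sigma,1}^{\otimes B},Q_{\sigma,-1}^{\otimes B})\le2\varepsilon$. The test errors of any classifier on the two problems add to $1$. So the two expected errors of any learner add to at least $1-2\varepsilon$. ∎

### B. Proof of Theorem 2 and Corollary 2

In all remaining lower bounds we take $d=1$, since further coordinates can be set to zero. Let $\eta(x)=\varepsilon\sin(\omega x+\theta)$ with $0<\varepsilon\le1$. The law of $\mathbf U$ does not depend on $\theta$, and $\Pr(\mathbf y\mid\mathbf U)=2^{-K}L_\theta$, where
$$L_\theta=\mathbb E\Big[\prod_k\big(1+\varepsilon y_k\sin(\omega x_k+\theta)\big)\,\Big|\,\mathbf U\Big].$$
For ternary $\mathbf n$, put $m_{\mathbf n}=\mathbb E[e^{i\omega\mathbf n^T\mathbf X}\mid\mathbf U]$.

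**Lemma 4.** *If $q\ge2$ is an integer and $\theta$ is a multiple of $2\pi/q$, then*
$$|L_\theta-L_0|\le2\sum_{\mathbf n:\ q\,\nmid\,\tau(\mathbf n)}(\varepsilon/2)^{|\mathbf n|}\,|m_{\mathbf n}|.\tag{S.2}$$
*If $\mu$ has density $p_\delta$, $\omega=1$, and $\mathbf n$ is at distance at least $\delta$ from $V$ in the maximum norm, then $m_{\mathbf n}=0$ almost surely.*

*Proof.* Writing each sine with exponentials gives
$$L_\theta=\sum_{\mathbf n}e^{i\theta\tau(\mathbf n)}\,m_{\mathbf n}\prod_{k:\,n_k\ne0}\frac{\varepsilon n_ky_k}{2i}.$$
Terms with $q\mid\tau(\mathbf n)$ cancel in $L_\theta-L_0$, which proves (S.2). For the second claim, let $\boldsymbol\xi\in V$. Then $\boldsymbol\xi^T\mathbf U=\boldsymbol\xi^T\mathbf X$, and
$$\mathbb E\big[m_{\mathbf n}e^{-i\boldsymbol\xi^T\mathbf U}\big]=\prod_k\hat p_\delta(n_k-\xi_k)=0.$$
Uniqueness of Fourier transforms of finite measures on $V$ gives $m_{\mathbf n}=0$. ∎

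Fix $\delta\in(0,1)$ so that every ternary vector outside $V$ is at distance at least $\delta$ from $V$ in the maximum norm. Take the density $p_\delta$ and $\omega=1$. Since $\hat p_\delta$ vanishes at all nonzero integers, Fourier expansion gives
$$\mathbb E\sin(x+\theta)=0,\qquad \mathbb E|\sin(x+\theta)|=\frac2\pi,\qquad \mathbb Ef_0=\frac\varepsilon2\cos\theta.\tag{S.3}$$
Given $q\ge2$, set $\theta^*=2\pi\lfloor q/2\rfloor/q$, so that $\cos\theta^*\le-1/2$. We will also use $\sum_{\mathbf n}2^{-|\mathbf n|}=2^K$.

**Part (b).** Take $\varepsilon=1$ and $\theta=2\pi j/q$ for $j\in[q-1]$. Every $\mathbf n$ in (S.2) lies outside $V$, so the $q$ observation laws coincide. The $q$ functions $\sin(x+2\pi j/q)$ add to zero. Hence every classifier has average test error exactly $1/2$ over the $q$ problems. The Bayes error and the bound $3/8$ follow from (S.3) and Lemma 1, applied to $\theta\in\{0,\theta^*\}$.

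**Lower bound in (a).** By the definition of $w$, some $q\ge2$ divides the sum of every ternary vector in $V$ of weight less than $w$. Only vectors of weight at least $w$ then contribute to (S.2), so
$$|L_{\theta^*}-L_0|\le2^{K+1}\varepsilon^w.$$
Choose $\varepsilon=(2^{3K+3}B)^{-1/(2w)}$, which is at most $1/2$ because $w\le K$. Then $L_0\ge2^{-K}$, and the $\chi^2$-divergence for one tuple is at most $2^{3K+2}\varepsilon^{2w}=1/(2B)$. The laws of $B$ tuples are therefore within total variation distance $1/2$. The means of $f_0$ differ by at least $3\varepsilon/4$, so Lemma 1 gives $R_B(f_0)\ge3\varepsilon/16$.

**Upper bound in (a).** Let $\mathcal N$ be the set of nonzero ternary vectors in $V$ of weight at most $w$. Choose integers $b_{\mathbf n}$ with $\sum_{\mathcal N}b_{\mathbf n}\tau(\mathbf n)=1$, and put $b=\sum_{\mathcal N}|b_{\mathbf n}|$. Define $M_{\mathbf n}(re^{i\gamma})=r^{|\mathbf n|}e^{i\gamma\tau(\mathbf n)}$ for $r\ge0$.

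**Lemma 5.** *For $|\zeta|,|\zeta'|\le1$, let $\Delta=\max_{\mathcal N}|M_{\mathbf n}(\zeta)-M_{\mathbf n}(\zeta')|$. Then $|\zeta-\zeta'|\le(1+2b)\Delta^{1/w}$.*

*Proof.* Assume $r=|\zeta|\ge r'=|\zeta'|$. For any $\mathbf n\in\mathcal N$,
$$(r-r')^w\le(r-r')^{|\mathbf n|}\le r^{|\mathbf n|}-r'^{\,|\mathbf n|}\le\Delta.$$
This settles the case $r'=0$. Otherwise let $\gamma=\arg(\zeta/\zeta')$. For $A\ge A'\ge0$ we have $|Ae^{iu}-A'|\ge A'|e^{iu}-1|$. Therefore $r'^{\,w}|e^{i\gamma\tau(\mathbf n)}-1|\le\Delta$ for all $\mathbf n\in\mathcal N$. Also,
$$|e^{i\gamma}-1|\le\sum_{\mathcal N}|b_{\mathbf n}|\,|e^{i\gamma\tau(\mathbf n)}-1|.$$
It follows that $(r'|e^{i\gamma}-1|)^w\le2^{w-1}b\Delta$. Finally, $|\zeta-\zeta'|\le r-r'+r'|e^{i\gamma}-1|$. ∎

Let $\varphi$ be the characteristic function of $(\mathbf x,y)$. For $\mathbf n\in\mathcal N$, the vector $\mathbf n^T\mathbf Z$ is observed, and its characteristic function is $M_{\mathbf n}(\varphi(\mathbf t))$. Let $\hat M_{\mathbf n}(\mathbf t)$ be its empirical characteristic function. Let $\hat\varphi(\mathbf t)$ be the lexicographically first minimizer of $\max_{\mathcal N}|M_{\mathbf n}(\zeta)-\hat M_{\mathbf n}(\mathbf t)|$ over $|\zeta|\le1$.

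For the pair $\hat\varphi(\mathbf t),\varphi(\mathbf t)$, we have $\Delta\le2\max_{\mathcal N}|\hat M_{\mathbf n}(\mathbf t)-M_{\mathbf n}(\varphi(\mathbf t))|$, so $\mathbb E\Delta^2\le4|\mathcal N|/B$. Lemma 5 and Jensen's inequality give, for every $\mathbf t$,
$$\big(\mathbb E|\hat\varphi(\mathbf t)-\varphi(\mathbf t)|^2\big)^{1/2}\le(1+2b)\,(4|\mathcal N|/B)^{1/(2w)}.$$
By Minkowski's inequality, the estimate $\operatorname{Re}\int\hat\varphi\,d\nu$ of $\mathbb E_Pf$ satisfies the same bound. This proves Theorem 2. ∎

**Corollary 2.** If $w<\infty$, Lemma 5 shows that the laws of $\mathbf n^T\mathbf X$, $\mathbf n\in\mathcal N$, determine the characteristic function of a row. If $w=\infty$, condition the distributions of part (b) on all $K$ labels being $+1$. The rows are then i.i.d. with the distinct densities $p_\delta(x)(1+\sin(x+2\pi j/q))$, and $\mathbf U$ has the same law for all $j$. ∎

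### C. Proof of Theorem 3

Let $f$ be $1$-Lipschitz on $[-1,1]^d\times\{\pm1\}$. After subtracting a constant, extend it to a $C$-Lipschitz function supported in a fixed cube of $\mathbb R^{d+1}$. Convolve it at scale $1/T$ with a real Schwartz function of integral one whose Fourier transform is supported in the unit ball. For $T\ge1$, this gives
$$f_T(\mathbf x,y)=\int_{|\mathbf t|\le T}e^{i\mathbf t\cdot(\mathbf x,y)}g_T(\mathbf t)\,d\mathbf t,\qquad|g_T|\le C,\qquad|f-f_T|\le C/T.\tag{S.4}$$

**Part (a).** Theorem 2(a) and (S.4) give error at most $C/T+CT^{d+1}B^{-1/(2w)}$. Take $T=B^{1/(2w(d+2))}$.

**Part (b).** Keep $\delta$, $q$ and $\theta^*$ from the proof of Theorem 2(b). Set
$$\ell=\ln\big(8B(2^K+4K)\big),\qquad\omega=2\ell/\delta,\qquad\varepsilon=1,$$
and let $\mu$ be centered Gaussian with variance $1/(2\ell)$. Now $(\mathbf I-\boldsymbol\Pi)\mathbf X$ is independent of $\mathbf U$. So, for ternary $\mathbf n\notin V$,
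$$|m_{\mathbf n}|=\exp\big(-\omega^2\|(\mathbf I-\boldsymbol\Pi)\mathbf n\|_2^2/(4\ell)\big)\le e^{-\ell}.$$
By (S.2), the observation laws of one tuple for $\theta=0$ and $\theta=\theta^*$ are within total variation distance $2^Ke^{-\ell}$.

Clip every feature to $[-1,1]$ before encoding. A sample changes with probability at most $2e^{-\ell}$. The two resulting observation laws for $B$ tuples are thus within distance $B(2^K+4K)e^{-\ell}=1/8$.

Before clipping,
$$\mathbb E[y\sin\omega x]=\tfrac12\big(1-e^{-\omega^2/\ell}\big)\cos\theta.$$
Clipping changes this mean by at most $4e^{-\ell}\le1/24$, so the two means still differ by at least $1/2$. The function $y\sin(\omega x)/(2\omega)$ is $1$-Lipschitz. Lemma 1 now gives $R_B^{\rm Lip}\ge\delta/(20\ell)$.

**Part (c).** Scale the regular vector $\mathbf a\in V$ so that its entries of largest modulus equal $1$. Let $\mathcal J=\{k:a_k=1\}$, and choose $\lambda\in(0,1)$ with $|a_k|\le\lambda^2$ for $k\notin\mathcal J$. For an analytic function $h$, write $\|h\|_r=\max_{|t|\le r}|h(t)|$, with $t$ complex.

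**Lemma 6.** *Let $\varphi,\psi$ be entire, equal to $1$ at $0$, and bounded in modulus by $e^{\kappa|t|}$. Put $\Phi(t)=\prod_k\varphi(a_kt)$ and $\Psi(t)=\prod_k\psi(a_kt)$. Then, for $T\ge1$,*
$$\|\varphi-\psi\|_T\le e^{CT}\|\Phi-\Psi\|_{T/\lambda},$$
*where $C$ depends only on $\mathbf a$ and $\kappa$.*

*Proof.* Write $h=\varphi-\psi$ and $E=\|\Phi-\Psi\|_{T/\lambda}$.

*Step 1: a small disc.* By the Schwarz lemma, there is $r_0\in(0,1/2]$, depending only on $K$ and $\kappa$, such that $\varphi,\psi,\Phi,\Psi$ are within $1/2$ of $1$ on $|t|\le2r_0$. On this disc, write $\log\varphi-\log\psi=\sum_{j\ge1}u_jt^j$. Then
$$\log\Phi-\log\Psi=\sum_{j\ge1}u_j\Big(\sum_ka_k^j\Big)t^j,$$
and the left side has modulus at most $2E$. The power sums are nonzero and tend to $|\mathcal J|$, so their moduli are at least some $c_0>0$. Cauchy's estimate gives $|u_j|\le2E/(c_0(2r_0)^j)$. Summing and exponentiating, we obtain
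$$\|h\|_{r_0}\le3E/c_0.\tag{S.5}$$

*Step 2: enlarging the disc.* Telescoping gives
$$\Phi(t)-\Psi(t)=\sum_kh(a_kt)G_k(t),\qquad G_k(t)=\prod_{l<k}\varphi(a_lt)\prod_{l>k}\psi(a_lt).$$
Let $G=|\mathcal J|^{-1}\sum_{k\in\mathcal J}G_k$. Then $G(0)=1$, and $|G|,|G_k|\le e^{K\kappa|t|}$. Let $0<r\le T$. On the circle $|t|=r/\lambda$,
$$|hG|\le H:=E+Ke^{K\kappa r/\lambda}\|h\|_{\lambda r}.$$
On this circle the function $v=K\kappa r/\lambda-\log|G|$ is nonnegative, and its mean is at most $K\kappa r/\lambda$ by Jensen's formula. Moreover, $\log|h|\le\log H+v$ almost everywhere on the circle. (If $H=0$, then $h\equiv0$.)

The function $\log|h|$ is subharmonic, and the Poisson kernel at points of $|t|\le r$ is at most $(1+\lambda)/(1-\lambda)$. Therefore
$$\|h\|_r\le e^{C_1r}\big(E+K\|h\|_{\lambda r}\big),\tag{S.6}$$
where $C_1$ depends only on $K,\kappa,\lambda$.

Apply (S.6) at $r=T,\lambda T,\lambda^2T,\dots$. After $n=O(1+\ln T)$ steps, the radius is at most $r_0$. Together with (S.5), this gives
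$$\|h\|_T\le(K+1)^ne^{C_1T/(1-\lambda)}\max\{1,3/c_0\}\,E\le e^{CT}E.\qquad∎$$

For a law $Q$ on $[-1,1]^d\times\{\pm1\}$, let $\varphi_Q$ be its characteristic function. Let $\Phi_Q$ be the characteristic function of $\mathbf a^T\mathbf Z$, extended to $\mathbb C^{d+1}$, and let $\hat\Phi$ be its empirical version. Let $\Omega$ be the ball of radius $T/\lambda+1$ in $\mathbb C^{d+1}$. Since the data are bounded,
$$\mathbb E\|\hat\Phi-\Phi_P\|_{L^2(\Omega)}^2\le e^{CT}/B.$$
From a countable weakly dense set of laws, choose the first $\hat P$ that minimizes $\|\Phi_{\hat P}-\hat\Phi\|_{L^2(\Omega)}$ to within $B^{-1/2}$. Then $\mathbb E\|\Phi_{\hat P}-\Phi_P\|^2_{L^2(\Omega)}\le e^{CT}/B$.

By the mean value inequality, this norm bounds $|\Phi_{\hat P}-\Phi_P|$ on the ball of radius $T/\lambda$, up to a constant. Apply Lemma 6 along each real unit direction, with $\kappa=\sqrt{d+1}$. This yields
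$$\mathbb E\sup_{\mathbf t\in\mathbb R^{d+1},\,|\mathbf t|\le T}|\varphi_{\hat P}(\mathbf t)-\varphi_P(\mathbf t)|^2\le e^{CT}/B.$$
By (S.4), the estimate $\mathbb E_{\hat P}f$ has error at most $C/T+e^{CT}B^{-1/2}$. Take $T=\max\{1,c\ln B\}$ with $c$ small. ∎

### D. Proof of Theorem 4

**Part (a).** Unit vectors are regular. For any other row, consider the entries $(-1)^k/(z_r-\alpha_k)$. Moving away from $z_r$ on either side, they alternate in sign and strictly decrease in modulus. If both sides are nonempty, their first entries have the same sign. Every odd power sum therefore has that sign, and so does every entry of largest modulus. Even power sums are positive. Regularity is preserved by the normalization in (1).

**Part (b).** Suppose that $j$ responding workers hold raw mini-batches, and delete the corresponding $j$ coordinates. On the other $K-j$ coordinates, a vector of $V$ has entries $(-1)^kR(\alpha_k)$, where
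$$R(x)=\sum_r\frac{t_r}{z_r-x}$$
and the sum runs over the other $|\mathcal F|-j$ responding workers. A nonzero $R$ has at most $|\mathcal F|-j-1$ zeros. It thus leaves at least $K-|\mathcal F|+1\ge2$ nonzero entries, which proves $\rho=j$.

The equality $z_r=\alpha_k$ means $2Kr=(2k+1)N$. For $N=K-1$, it forces $K\mid2k+1$. Hence $2k+1=K$ and $r=N/2$.

**Part (c), Case 1.** Since $4\mid2K$ and $4\nmid N$, no $z_r$ equals an $\alpha_k$. Let
$$\mathbb L=\mathbb Q\big(\cos\tfrac\pi{2K}\big),\qquad\mathbb M=\mathbb Q\big(\cos\tfrac\pi N\big).$$
These fields contain all the $\alpha_k$ and all the $z_r$, respectively. The Galois group of $\mathbb L$ over $\mathbb Q$ is $(\mathbb Z/4K)^\times/\{\pm1\}$. It is cyclic of order $K$ and permutes the $\alpha_k$ simply transitively.

The fields generated by the roots of unity of orders $4K$ and $2N$ meet inside $\mathbb Q(i)$, because $\gcd(4K,2N)$ divides $4$. As $\mathbb L$ is real, $\mathbb L\cap\mathbb M=\mathbb Q$. Thus there is an automorphism $\gamma$ of the real field $\mathbb{LM}$ that fixes every $z_r$ and permutes the $\alpha_k$ in a single cycle.

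Let $V'$ be the span of the vectors $(1/(z_r-\alpha_k))_k$, $r\in\mathcal F$. Suppose that a ternary $\mathbf n\in V$ has an odd sum. Then $n'_k=(-1)^kn_k$ defines a vector of $V'$ with an odd sum, and
$$n'_k=\sum_{r\in\mathcal F}\frac{t_r}{z_r-\alpha_k},\qquad k\in[K-1].$$
This linear system has coefficients in $\mathbb{LM}$, so we may take $t_r\in\mathbb{LM}$. Applying the powers of $\gamma$ shows that $V'$ contains all $K$ cyclic shifts of $\mathbf n'$, with coordinates ordered along the cycle.

These shifts form a circulant matrix. Its eigenvalues are $h(\zeta)$ for $\zeta^K=1$, where $h\in\mathbb Z[x]$ has the entries of $\mathbf n'$ as coefficients. The minimal polynomial of $\zeta$ is $x-1$ or $x^{2^j}+1$ with $j\ge0$, and its value at $1$ is even. Since $h(1)$ is odd, no such polynomial divides $h$. The circulant is therefore nonsingular, contradicting $\dim V'\le|\mathcal F|<K$.

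**Case 2.** Removing workers only shrinks $V$, so assume that only worker $N/2$ straggles. For any odd $K$, define the polynomial $W$ by
$$W(\cos\vartheta)=\frac{\sin\vartheta\,\sin(K-1)\vartheta}{\cos\vartheta}.$$
It has degree $K-1$ and leading coefficient $-2^{K-2}$, and its roots are the $z_r$ with $r\in\mathcal F$. With $T_K$ the Chebyshev polynomial, write
$$\frac{W(z)}{T_K(z)}=\sum_k\frac{\beta_k}{z-\alpha_k}.$$
The vector $((-1)^k\beta_k)_k$ is orthogonal to every responding row. Those $K-1$ rows form a scaled Cauchy matrix and are independent, so this vector spans $V^\perp$.

Put $k_0=(K-1)/2$. For $k\ne k_0$, we have $\beta_k=W(\alpha_k)/T_K'(\alpha_k)=\sin^2\vartheta_k/K$. Comparing leading coefficients gives $\sum_k\beta_k=-1/2$. Since $\sum_k\sin^2\vartheta_k=K/2$, it follows that $\beta_{k_0}=(1-K)/K$.

With $\zeta=e^{2\pi i/K}$, we have $4\sin^2\vartheta_{k_0\pm j}=2+\zeta^j+\zeta^{-j}$. Therefore $\mathbf n\in V$ if and only if
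$$\sum_{j=1}^{k_0}c_j\,(2+\zeta^j+\zeta^{-j})=4(K-1)\,n_{k_0},\qquad c_j=(-1)^j(n_{k_0+j}+n_{k_0-j}).\tag{S.7}$$

For prime $K$, all coefficients in a rational linear relation among $1,\zeta,\dots,\zeta^{K-1}$ are equal. So, for ternary $\mathbf n\in V$, every $c_j$ equals $c_1$, and $(K-2)c_1=4(K-1)n_{k_0}$. As $K-2$ is odd, $4$ divides $c_1$. But $|c_1|\le2$, so $c_1=0$ and $n_{k_0}=0$. Hence $\tau(\mathbf n)=0$.

**Case 3.** A nonzero ternary vector of $V$ would give a nonzero $R$, as in part (b), with values in $\{0,\pm1\}$ at all $K$ points $\alpha_k$. However, $R$ takes the value $0$ at most $|\mathcal F|-1$ times, and each of $\pm1$ at most $|\mathcal F|$ times. The total is less than $K$.

**Case 4.** The row of a worker at $z$ is proportional to the vector with polynomial entries $(-1)^k\prod_{l\ne k}(z-\alpha_l)$. Append a nonzero ternary $\mathbf n$ to the responding rows, and choose $j$ with $n_j\ne0$. If the responding workers are placed at distinct points $\alpha_k$ with $k\ne j$, the resulting matrix has rank $|\mathcal F|+1$. Some maximal minor is thus a nonzero polynomial in the $z_r$, and $\mathbf n\notin V$ outside its zero set. There are finitely many $\mathbf n$. ∎

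### E. Proof of Theorem 5

For odd $N$, the equation $2Kr=(2k+1)N$ has no solution, so the hypothesis holds. Put $\delta=1/(2+4\pi N)$. We claim that every ternary $\mathbf n$ of odd weight is at distance at least $\delta$, in the maximum norm, from the line through $\mathbf a_r$.

Let $D_k=|z_r-\alpha_k|$. If the claim fails, there is $u>0$ such that
$$1-\delta<u/D_k<1+\delta\quad\text{if }n_k\ne0,\qquad u/D_k<\delta\quad\text{if }n_k=0.\tag{S.8}$$

**Case 1: $\mathbf n=\pm\mathbf e_k$.** The angles $r\pi/N$ and $\vartheta_k$ differ by at least $\pi/(2KN)$. By concavity of the sine and Jordan's inequality,
$$D_k=2\sin\frac{r\pi/N+\vartheta_k}2\,\sin\frac{|r\pi/N-\vartheta_k|}2\ge\frac{\sin\vartheta_k}{2KN}.$$
For a neighbor $k'=k\pm1$, using $\sin\vartheta_k\ge\sin\frac\pi{2K}$,
$$|\alpha_k-\alpha_{k'}|=2\sin\Big(\vartheta_k\pm\frac\pi{2K}\Big)\sin\frac\pi{2K}\le\frac{2\pi}K\sin\vartheta_k.$$
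Hence $D_{k'}/D_k\le1+4\pi N=(1-\delta)/\delta$, which contradicts (S.8).

**Case 2: $|\mathbf n|\ge3$.** By (S.8), the points $\alpha_k$ in the support of $\mathbf n$ are closer to $z_r$ than all the others. Two of them lie on the same side of $z_r$. So the nearest point $\alpha_k$ and the second nearest point $\alpha_{k'}$ on that side are both in the support.

The gaps between consecutive points are $2\sin(j\pi/K)\sin(\pi/(2K))$ for $1\le j\le K-1$. Adjacent gaps differ by a factor of at most two. The end intervals $[\alpha_0,1]$ and $[-1,\alpha_{K-1}]$ have length $2\sin^2(\pi/(4K))$, which is at most the adjacent gap. Consequently $D_k\le2|\alpha_k-\alpha_{k'}|$, and
$$\frac{D_{k'}}{D_k}\ge\frac32>\frac{1+\delta}{1-\delta}.$$
This again contradicts (S.8), and the claim follows.

A ternary vector has an odd sum exactly when it has odd weight. Apply Lemma 4 to the line through $\mathbf a_r$, with density $p_\delta$, $\varepsilon=\omega=1$, $q=2$ and $\theta=\pi$. It shows that $(\mathbf a_r^T\mathbf X,\mathbf y)$ has the same law for $\eta=\sin x$ and $\eta=-\sin x$. These two distributions do not depend on $r$. Every fixed linear combination of the batch averages therefore has the same mean under both.

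By (S.3), the two means of $y\sin x$ are $\pm1/2$. The two means of $y\operatorname{sgn}x$ are $\pm I$, where Fourier inversion gives
$$I=\lim_{\varepsilon\downarrow0}\,2\int_0^\infty e^{-\varepsilon x}\sin x\;p_\delta(x)\,dx=\frac1\pi\int_{-\delta}^{\delta}\frac{\hat p_\delta(t)}{1-t^2}\,dt\ge\frac\delta\pi\ge\frac1{46N}.$$
Any number is at distance at least $1/2$ from one of $\pm1/2$, and at least $I$ from one of $\pm I$. This proves both bias bounds. ∎
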